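\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\OPT}{\mathit{OPT}}

\title{\bf On the Convergence of the Benders Algorithm for the Generalized Surrogate Dual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized surrogate dual of a mixed-integer nonlinear program asks for the best bound that can be obtained by replacing its nonlinear constraints with $K$ nonnegative combinations of them. Müller, Muñoz, Gasse, Gleixner, Lodi, and Serrano showed that a Benders-type algorithm reaches this bound, either in finitely many steps or in the limit. We prove their theorem in two short paragraphs. If the algorithm missed a better multiplier, it would run forever and place infinitely many uniformly separated points in a bounded set. The proof extracts no subsequence, takes no limit, and covers finite and infinite runs at once. It also gives an iteration bound that does not involve $K$, and it remains valid when the master problem and the sub-problem are stopped early.
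\end{abstract}

\section{Introduction}
\label{section:intro}

Our setting is the mixed-integer nonlinear program (MINLP)
\begin{equation}\label{eq:minlp}
  \min_{x \in X} \left\{ c^\T x \mid g(x) \le 0 \right\}.
\end{equation}
Here the set $X = \{x \in \R^{n-p} \times \Z^p \mid Ax \le b\}$ is compact and the map $g = (g_1,\ldots,g_m) : \R^n \to \R^m$ is continuous. As in~\cite{Muller}, the problem is assumed to be feasible, and no convexity is required.

A \emph{multiplier} is a tuple $\lambda = (\lambda_1,\ldots,\lambda_K)$ of $K \ge 1$ \emph{blocks} $\lambda_k \in \R^m_+$. Each block yields a valid inequality $\lambda_k^\T g(x) \le 0$. We write
\[
  v(\lambda,x) := \max_{1 \le k \le K} \lambda_k^\T g(x)
\]
for the largest violation of these inequalities at $x$.

\begin{definition}[$K$-surrogate relaxation]
The \emph{$K$-surrogate relaxation} associated with $\lambda \in \R^{Km}_+$ is
\begin{equation}\label{eq:sub}
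  S^K(\lambda) := \min_{x \in X} \left\{ c^\T x \mid v(\lambda,x) \le 0 \right\}.
\end{equation}
\end{definition}

The feasible region of~\eqref{eq:sub} is compact and contains that of~\eqref{eq:minlp}. The minimum is therefore attained and is a lower bound for~\eqref{eq:minlp}.

\begin{definition}[$K$-surrogate dual]
The \emph{$K$-surrogate dual} is the problem
\begin{equation}\label{eq:dual}
  \OPT := \sup_{\lambda \in \R^{Km}_+} S^K(\lambda).
\end{equation}
\end{definition}

Multiplying $\lambda$ by a positive number does not change~\eqref{eq:sub}, so the supremum may be restricted to
\[
  \Lambda := \left\{ \lambda \in \R^{Km}_+ \mid \|\lambda_k\|_1 \le 1 \text{ for } k = 1,\ldots,K \right\}.
\]
Although $\Lambda$ is compact, a limit of good multipliers can be a bad multiplier.

\begin{example}\label{example:jump}
Let $K = 1$ and consider
\[
  \min_{(y,z) \in X} \left\{ y \mid 3z - y - 1 \le 0,\; 1 - y \le 0 \right\}
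\]
with $X = \{(y,z) \in \R \times \Z \mid z \le y \le 2z,\; z \le 1\} = \{(0,0)\} \cup ([1,2] \times \{1\})$. For $\lambda = (u,1-u)$ with $u \in [0,1]$, the violation is $1-2u$ at $(0,0)$ and $1+u-y$ at $(y,1)$. Hence $S^1(\lambda) = 1+u$ for $u < 1/2$ and $S^1(\lambda) = 0$ for $u \ge 1/2$. The value $\OPT = 3/2$ is not attained.
\end{example}

\paragraph{Contribution.}
The main theorem of Müller et al.~\cite[Theorem~3]{Muller} states that their Benders-type algorithm solves~\eqref{eq:dual}. We give a simpler proof of the full statement. It uses two elementary facts: a continuous function attains its extreme values on a nonempty compact set, and a bounded subset of $\R^m$ cannot contain infinitely many points at pairwise distance at least $\delta > 0$. An iteration bound and the correctness of two early stopping rules follow from the same inequality.

\paragraph{Structure.}
Section~\ref{section:background} reviews earlier proofs and the origin of our ingredients. Section~\ref{section:algo} states the algorithm, proves the theorem, and derives the by-products. Section~\ref{section:conclusion} concludes.

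\section{Background}
\label{section:background}

Surrogate constraints go back to Glover~\cite{Glover1965}, and their duality theory for nonlinear programs to Greenberg and Pierskalla~\cite{Greenberg1970}. The version with several arbitrary aggregations is due to Glover~\cite{Glover1975}. Karwan and Rardin~\cite{Karwan1980} showed that its dual function need not be quasi-concave.

For $K=1$, the Benders-type algorithm originates in the work of Banerjee~\cite{Banerjee1971}, Karwan~\cite{Karwan1976}, and Dyer~\cite{Dyer1980}; see~\cite{Muller} for this history. Further multiplier searches were analyzed by Karwan and Rardin~\cite{Karwan1984} and by Boland, Eberhard, and Tsoukalas~\cite{Boland2015}. Recently, Kothari, Luedtke, and Marshall~\cite{Kothari2026} gave a convergent method for several aggregations, which relies on the relaxations being convex.

For general $K$ and nonconvex constraints, the only convergence proof we know is that of Müller et al.~\cite{Muller}, who relate it to~\cite{Karwan1984}. Our description and numbering refer to the arXiv version. That proof handles terminating runs separately. For an infinite run, it extracts convergent subsequences of the master values, the multipliers, and the points, and shows by a joint limit that the master values tend to zero. It then fixes a nearly optimal multiplier and takes a second limit. Finally, it produces a feasible point for that multiplier by distinguishing whether or not a certain infimum is attained.

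Both ingredients of our proof have precedents. The first is that a surrogate bound exceeds a level exactly when the multiplier cuts off the corresponding sublevel set of the objective. This is a standard view of surrogate duality, cf.~\cite{Greenberg1970,Boland2015}. The second is the packing argument for the cutting plane method of Kelley~\cite{Kelley1960}, which shows that the iterates stay apart until the stopping test is met. It appears, for instance, in Mutapcic and Boyd~\cite{Mutapcic2009} and in Lan~\cite[Proposition~1]{Lan2022}, who credits the construction to Ruszczy\'nski.

The packing argument alone does not prove the theorem. In Kelley's method the stopping test measures an optimality gap, whereas here it measures only a constraint violation, and $S^K$ is discontinuous. Using packing merely to show that the master values vanish would leave the second half of the proof in~\cite{Muller}, and the terminating case, still to be done. We remove both by starting from the sublevel set at the final bound of the run.

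\section{The Benders algorithm for the $K$-surrogate dual}
\label{section:algo}

The algorithm of~\cite{Muller} alternates between the \emph{sub-problem}~\eqref{eq:sub} and a \emph{master problem}. Given the points $x^0,\ldots,x^{t-1}$ found so far, the master problem is
\begin{equation}\label{eq:master}
  \max_{\lambda \in \Lambda,\; \Psi \in \R} \left\{ \Psi \mid v(\lambda,x^s) \ge \Psi \text{ for all } 0 \le s < t \right\}.
\end{equation}
The condition $v(\lambda,x^s) \ge \Psi$ is the disjunction used in~\cite{Muller}: some block $w$ of $\lambda$ satisfies $w^\T g(x^s) \ge \Psi$. The maximum is attained because $\Lambda$ is compact, and it is nonnegative because $0 \in \Lambda$.

\begin{algo}[Müller et al.~\cite{Muller}]\label{algo:benders}
Given a threshold $\epsilon \ge 0$, set $\lambda^0 := 0$. For $t = 1,2,\ldots$:
\begin{enumerate}
  \item Compute an optimal solution $x^{t-1}$ of $S^K(\lambda^{t-1})$.
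  \item Compute an optimal solution $(\lambda^t,\Psi^t)$ of~\eqref{eq:master}.
  \item If $\Psi^t = 0$ or $\Psi^t < \epsilon$, stop and return $\max_{0 \le s < t} c^\T x^s$.
\end{enumerate}
\end{algo}

Ties may be broken arbitrarily. For $\epsilon = 0$, termination means $\Psi^t = 0$, as in~\cite[Theorem~3]{Muller}.

\subsection{Convergence}

\begin{theorem}[Müller et al.~\cite{Muller}]\label{theorem:main}
Let $T \in \{1,2,\ldots\} \cup \{\infty\}$ be the number of iterations of Algorithm~\ref{algo:benders} for $\epsilon = 0$. Then $D := \sup_{0 \le t < T} S^K(\lambda^t)$ equals $\OPT$. In particular, either
\begin{itemize}
  \item[\textbf{(a)}] $T$ is finite, $\Psi^T = 0$, and $\max_{1 \le t \le T} S^K(\lambda^t) = \OPT$, or
  \item[\textbf{(b)}] $T$ is infinite and $\sup_{t \ge 1} S^K(\lambda^t) = \OPT$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly $D \le \OPT$. Suppose that $S^K(\mu) > D$ for some $\mu \in \Lambda$. The compact set $L := \{x \in X \mid c^\T x \le D\}$ contains every generated point, but no feasible point of $S^K(\mu)$. Hence $\delta := \min_{x \in L} v(\mu,x)$ is positive, and $(\mu,\delta)$ is feasible for every master problem. Thus $\Psi^t \ge \delta$ in every iteration, and the algorithm never stops.

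Let $s < t$. By~\eqref{eq:master}, some block $w$ of $\lambda^t$ satisfies $w^\T g(x^s) \ge \Psi^t$. By~\eqref{eq:sub}, the same block satisfies $w^\T g(x^t) \le 0$. Since $\|w\|_1 \le 1$,
\begin{equation}\label{eq:key}
  \delta \;\le\; \Psi^t \;\le\; w^\T \bigl( g(x^s) - g(x^t) \bigr) \;\le\; \| g(x^s) - g(x^t) \|_\infty .
\end{equation}
So the bounded set $g(X)$ contains infinitely many points at pairwise distance at least $\delta$, which is impossible. Therefore $D = \OPT$. Statements (a) and (b) follow because $S^K(0) \le S^K(\lambda) \le \OPT$ for every $\lambda$.
\end{proof}

This is the whole proof; the rest of the section consists of complements. Case~(b) occurs in Example~\ref{example:jump}. There $\lambda^t = (u_t,1-u_t)$, where $u_1 = 0$ and $u_{t+1} = (1+u_t)/3$ is the maximizer of $\min\{1-2u,\,u-u_t\}$. The bounds $1+u_t$ tend to $3/2$, although the limit of the multipliers gives the bound $0$.

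\begin{remark}
Theorem~\ref{theorem:main} remains true if the real-valued functions $g_i$ are only lower semi-continuous. Then $v(\lambda,\cdot)$ is lower semi-continuous, so the minima defining $S^K(\lambda)$ and $\delta$ are still attained. Moreover, the integer vectors $\lfloor g(x^t)/\delta \rfloor$ are bounded below. Dickson's lemma~\cite{Dickson1913} states that every infinite sequence in $\Z^m_+$ has a term that is componentwise at most some later term. After a shift, it yields $s < t$ with $g_i(x^s) - g_i(x^t) < \delta$ for all $i$. As $w \ge 0$ and $\|w\|_1 \le 1$, this contradicts the first two inequalities of~\eqref{eq:key}.
\end{remark}

\subsection{Number of iterations}

Counting the separated points makes the proof quantitative. For $\delta > 0$, put
\[
  N(\delta) := \bigl( \lfloor R/\delta \rfloor + 1 \bigr)^m,
  \qquad \text{where } R := \max_{x,x' \in X} \|g(x) - g(x')\|_\infty .
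\]

\begin{proposition}\label{proposition:count}
If $\Psi^t \ge \delta > 0$ in Algorithm~\ref{algo:benders}, then $t < N(\delta)$. Consequently, the algorithm stops within $N(\epsilon)$ iterations if $\epsilon > 0$, and $\Psi^t \to 0$ in every infinite run.
\end{proposition}

\begin{proof}
The master problem only gains constraints, so $\Psi^1 \ge \cdots \ge \Psi^t \ge \delta$. If the algorithm stops in iteration $t$, let $x^t$ be any optimal solution of $S^K(\lambda^t)$. The last two inequalities of~\eqref{eq:key} use only~\eqref{eq:sub} and~\eqref{eq:master}. They show that $g(x^0),\ldots,g(x^t)$ have pairwise distance at least $\delta$. The set $g(X)$ is covered by $N(\delta)$ half-open cubes of side $\delta$, each containing at most one of these points. Hence $t+1 \le N(\delta)$.
\end{proof}

Finite termination for $\epsilon > 0$ and the convergence $\Psi^t \to 0$ are also noted in~\cite{Muller}, without an explicit bound.

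\subsection{Early stopping}

The implementation in~\cite{Muller} interrupts both problems. The sub-problem is stopped at any feasible point whose objective value is at most the best bound proved so far. The master problem is stopped once its incumbent value reaches a fixed fraction $\alpha$ of an upper bound for the previous master problem, which is also an upper bound for the current one. The next statement covers both rules.

\begin{proposition}\label{proposition:early}
Fix $\alpha \in (0,1]$. Theorem~\ref{theorem:main} remains true if the optimality requirements in Algorithm~\ref{algo:benders} are weakened as follows:
\begin{itemize}
  \item $x^t$ is feasible for $S^K(\lambda^t)$ and $c^\T x^t \le \max_{0 \le s \le t} S^K(\lambda^s)$;
  \item $(\lambda^t,\Psi^t)$ is feasible for~\eqref{eq:master} and $\Psi^t$ is at least $\alpha$ times its optimal value.
\end{itemize}
\end{proposition}

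\begin{proof}
In the proof of Theorem~\ref{theorem:main}, the set $L$ still contains every generated point. Thus $(\mu,\delta)$ is still feasible for every master problem, and $\Psi^t \ge \alpha\delta$. The second paragraph uses only feasibility of the iterates, so it applies with $\alpha\delta$ in place of $\delta$.
\end{proof}

\section{Conclusion}
\label{section:conclusion}

The convergence of the Benders algorithm for the $K$-surrogate dual rests on the chain~\eqref{eq:key}. A missed multiplier bounds the master value from below, and the distance between two constraint vectors bounds it from above. No property of the dual function $S^K$ beyond its definition is needed, and the linear description of $X$ plays no role.

Two questions are not addressed here. First, we do not know whether the order of growth of $N(\epsilon)$ is sharp for fixed $K$. Second, the proof compares each new point with all earlier ones, so it does not cover rules that delete points from the master problem. It would be useful to know which such rules preserve an explicit iteration bound.

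\end{document}
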